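\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\rmi{\mathrm{i}}
\def\rme{\mathrm{e}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cum}{cum}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Estimation of the autocovariance function at every lag\\ and for every pattern of missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Parzen's autocovariance estimator is asymptotically normal as soon as the number of observed pairs tends to infinity. The approximation is uniform over all lags and all patterns of missing observations, however sparse or irregular, and it remains valid after studentization. For series with a moment of order $m>4$ we find the necessary and sufficient decay of the dependence coefficients, under strong mixing and under $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence. Uniformity costs nothing: the same decay is already needed for one fixed lag and complete data.
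\end{abstract}

\section{Introduction}

Autocovariances are usually examined over a long range of lags, and often from records with gaps. The number of pairs available at a given lag may then be far smaller than the length of the record, and their positions may follow no stationary rule. One would like a normal approximation that requires only that this number be large.

Parzen \cite{Par} described an incomplete record as a modulated series $Y_t=C_tX_t$, and normalized the empirical covariance of $Y$ by the number of observed pairs. Dunsmuir and Robinson \cite{DR} and Yajima and Nishino \cite{YN} obtained the limit law of this estimator for linear processes. Bahamonde, Doukhan and Moulines \cite{BDM} turned to nonlinear series, using the weak dependence of Doukhan and Louhichi \cite{DL}. Their main theorem concerns a fixed lag and a stationary modulation which obeys the same dependence rate as $X$. It is informative when a positive fraction of the pairs is observed.

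More is known for complete data at a fixed lag. Suppose that $\E|X_0|^m<\infty$ with $m>4$. Under strong mixing, the theorem of Doukhan, Massart and Rio \cite{DMR} gives asymptotic normality if $\sum r^{4/(m-4)}\alpha(r)<\infty$; its optimality for partial sums is studied in \cite{DMR,Bra}. Bardet, Doukhan and Le\'on \cite{BDL} assume $\sum\theta(r)^{(m-4)/(m-1)}<\infty$ in the causal case (see also \cite{DD}), and $\eta(r)=O(r^{-a})$ with $a>\max\{3,(2m-1)/(m-4)\}$ in the non-causal case. The theorems of Doukhan and Wintenberger \cite{DW} require exponents above $2$ for $\kappa$ and above $4$ for $\lambda$. Weighted sums and triangular arrays are treated in \cite{PU,Neu}.

Growing lags raise a separate difficulty. The products $X_tX_{t+\ell}$ are interlaced over a range $\ell$, so the usual heredity arguments give no dependence bound that is uniform in $\ell$. For complete data, slowly growing lags are studied under strong mixing in \cite{Kee}. Larger lags are reached for linear processes in \cite{HML} and for causal functions of independent variables in \cite{Wu,XW}. The bounds of \cite{AK} assume an approximation by finitely dependent series. Mixing and weak dependence conditions supply no such representation or approximation.

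Here we remove every restriction on the lag and on the modulation, apart from its independence of $X$, and we determine the exact dependence condition. We also estimate the variance with the same uniformity. Even in the setting of \cite{BDM}, the exponents required for $\kappa$ and $\lambda$ now tend to $1$ as $m\to\infty$, instead of $2$ and $4$.

The generality of the patterns is what makes the proof work at large lags. Normality for all patterns of size $2p$ gives joint normality of any two blocks of size $p$. This yields a law of large numbers for squared block sums, and a martingale-type argument turns that law into normality at size $p^{1+\delta}$. We start at a size much smaller than the lag, where fourth cumulants can be bounded, and reach the sample size in finitely many steps.

Section 2 fixes the setting and Section 3 states the results. They are proved in Section 4 and illustrated in Section 5.

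\section{Notations and main assumptions}

Throughout, $(X_t)_{t\in\Z}$ is real, strictly stationary and centred, with $\E|X_0|^m<\infty$ for a real number $m>4$. We write $\gamma(\ell)=\E X_0X_\ell$.

A \emph{design} consists of a length $N$, a lag $0\le\ell<N$, and numbers $C_1,\dots,C_N\in[0,1]$. A random modulation independent of $X$ is covered by conditioning on it. We observe $Y_t=C_tX_t$, with sample mean $\bar Y_N$, and we put
\[
w_t=C_tC_{t+\ell}\quad(1\le t\le N-\ell),\qquad D=\sum_{t=1}^{N-\ell}w_t .
\]
If $C_t\in\{0,1\}$, then $D$ counts the observed pairs at lag $\ell$. For $D>0$, Parzen's estimator and the associated variance are
\[
\tilde\gamma(\ell)=\frac1D\sum_{t=1}^{N-\ell}(Y_t-\bar Y_N)(Y_{t+\ell}-\bar Y_N),
\qquad
s^2=\frac1D\Var\Big(\sum_{t=1}^{N-\ell}w_tX_tX_{t+\ell}\Big).
\]
To estimate $s^2$ we use batches of nearly equal weight:
\[
B_i=\big\{t:(i-1)\sqrt D<w_1+\dots+w_t\le i\sqrt D\big\},\qquad
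\hat s^2=\frac1D\sum_{i=1}^{\lceil\sqrt D\rceil}\Big(\sum_{t\in B_i}\big(Y_tY_{t+\ell}-w_t\tilde\gamma(\ell)\big)\Big)^2 .
\]

\subsection{Weak-dependence measures}

Lipschitz constants on $\R^u$ refer to the $\ell^1$ norm.

\begin{Def}[\cite{DL,DW,BDM}]\label{def}
Let $(\epsilon(r))_{r\ge1}$ be nonincreasing with limit $0$. The series $X$ is $(\epsilon,\psi)$-weakly dependent if
\[
\big|\Cov\big(f(X_{s_1},\dots,X_{s_u}),g(X_{t_1},\dots,X_{t_v})\big)\big|\le\psi(u,v,\Lip f,\Lip g)\,\epsilon(r)
\]
whenever $r\ge1$, $s_1\le\dots\le s_u$, $s_u+r\le t_1\le\dots\le t_v$, and $f,g$ are Lipschitz and bounded by $1$.
\end{Def}

We consider five choices of $\psi$, and attach an integer $j$ to each.
\[
\begin{array}{c|ccccc}
 &\alpha&\theta&\eta&\lambda&\kappa\\\hline
\psi(u,v,a,b)&1&vb&ua+vb&ua+vb+uvab&uvab\\
j&0&1&1&1&2
\end{array}
\]
A strongly mixing series belongs to the first column, with $\epsilon(r)=4\alpha(r)$. Our dependence assumption is
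\begin{equation}\tag{S}\label{S}
\sum_{r\ge1}r^{\frac{4-j}{m-4}}\,\epsilon(r)<\infty .
\end{equation}
By monotonicity, \eqref{S} implies $\epsilon(r)=O(r^{-\beta})$, where
\[
\beta=\frac{m-j}{m-4}>1 .
\]
For $\epsilon(r)=r^{-a}$, it holds exactly when $a>\beta$.

As in \cite{BDM,DW}, indices may be repeated in Definition \ref{def}. We use this through the next proposition. For $f$ defined on $[-1,1]^u$, let $\Lip_if$ be its Lipschitz constant in the $i$th variable, and set $\|f\|_*=\|f\|_\infty+\sum_i\Lip_if$.

\begin{prop}\label{star}
If $|X_0|\le1$, then in all five cases the covariance in Definition \ref{def} is at most $\|f\|_*\|g\|_*\,\epsilon(r)$ in absolute value, for all Lipschitz $f$ and $g$.
\end{prop}

\section{Limit theorems}

Let $d_W$ denote the Wasserstein distance of order one between laws.

\begin{theo}\label{main}
Assume that $X$ is weakly dependent in one of the five senses and that \eqref{S} holds. Then $s^2$ is bounded over all designs, and along every sequence of designs with $D\to\infty$,
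\begin{itemize}
\item[(i)] $d_W\Big(\sqrt D\big(\tilde\gamma(\ell)-\gamma(\ell)\big),\,\mathcal N(0,s^2)\Big)\to0$;
\item[(ii)] $\hat s^2-s^2\to0$ in probability.
\end{itemize}
If also $\liminf s>0$, then $\sqrt D(\tilde\gamma(\ell)-\gamma(\ell))/\hat s$ converges in law to $\mathcal N(0,1)$.
\end{theo}

The length, the lag and the modulation may all vary freely along the sequence. Thus the convergence is uniform over the designs with $D\ge D_0$, as $D_0\to\infty$. The next theorem shows that \eqref{S} cannot be weakened, even for one lag and complete data.

\begin{theo}\label{sharp}
Fix $m>4$, one of the five functions $\psi$, and a nonincreasing sequence $\epsilon(r)\to0$ for which \eqref{S} fails. There is a centred, strictly stationary, $(\epsilon,\psi)$-weakly dependent series with $\E|X_0|^m<\infty$ such that
\[
\sqrt D\,\big|\tilde\gamma(\ell)-\gamma(\ell)\big|\to\infty\quad\text{in probability}
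\]
for every fixed $\ell$ and every sequence of designs with $N\to\infty$ and $\liminf D/N>0$. When $\psi\equiv1$, the series is strongly mixing with $\alpha(r)\le\epsilon(r)$.
\end{theo}

In the setting of \cite{BDM}, ergodicity of the modulation is enough.

\begin{cor}\label{erg}
Let $X$ be as in Theorem \ref{main}. Let $(C_t)$ be stationary, ergodic, $[0,1]$-valued and independent of $X$. Fix lags $\ell_1,\dots,\ell_d$ with $\nu(\ell_a):=\E C_0C_{\ell_a}>0$. Then $\big(\sqrt N\,\nu(\ell_a)(\tilde\gamma(\ell_a)-\gamma(\ell_a))\big)_{a\le d}$ converges in law to $\mathcal N_d(0,\Sigma)$, where
\[
\Sigma_{ab}=\sum_{k\in\Z}\E(C_0C_{\ell_a}C_kC_{k+\ell_b})\,\Cov(X_0X_{\ell_a},X_kX_{k+\ell_b}).
\]
The convergence also holds conditionally on $(C_t)$, almost surely.
\end{cor}

At large lags the variance depends only on $\gamma$ and on the design.

\begin{cor}\label{large}
If $\ell\to\infty$ in Theorem \ref{main}, then $s^2=D^{-1}\sum_{t,t'}w_tw_{t'}\gamma(t-t')^2+o(1)$. In particular, for complete data, $\sqrt{N-\ell}\,(\tilde\gamma(\ell)-\gamma(\ell))$ converges in law to $\mathcal N\big(0,\sum_{k\in\Z}\gamma(k)^2\big)$ whenever $\ell\to\infty$ and $N-\ell\to\infty$.
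\end{cor}

\begin{rem}
Theorem 1 of \cite{BDM} asks for exponents above $\frac m{m-2}(2+\frac1{m-2})$ for $\kappa$ and above $\frac m{m-2}(4+\frac1{m-2})$ for $\lambda$. The exact thresholds are $\frac{m-2}{m-4}$ and $\frac{m-1}{m-4}$, which are smaller for every $m\ge5$.

Where a hypothesis printed in \cite{BDM} does not imply \eqref{S}, Theorem \ref{sharp} shows that it is insufficient. This happens for $\kappa$ and $\lambda$ when $m$ is close to $4$. It happens for every $m$ with the conditions $\sum r^{1/(m-4)}\alpha(r)<\infty$ and $\sum r^{1/(m-4)}\theta(r)^{(m-2)/(m-1)}<\infty$, each of which admits the sequence $r^{-\beta}$.
\end{rem}

\begin{rem}
In terms of the fourth cumulant $\kappa_4$ of $X$,
\[
\Cov(X_0X_\ell,X_kX_{k+\ell})=\kappa_4(\ell,k,k+\ell)+\gamma(k+\ell)\gamma(k-\ell)+\gamma(k)^2 .
\]
The term $-\gamma(\ell)^2$ in the variance printed in \cite[Theorem 1]{BDM} should therefore read $+\gamma(k)^2$.
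\end{rem}

\section{Technical results and proofs}

Condition \eqref{S} is assumed except in Section \ref{sec:sharp}. Constants implied by $\lesssim$ never depend on lags, weights or index sets. We write $\tau_T(x)=\max(-T,\min(x,T))$. For sets of integers, $J<J'$ means that every point of $J$ precedes every point of $J'$.

\subsection{Covariance inequalities}

\begin{proof}[Proof of Proposition \ref{star}]
Normalize so that $\|f\|_\infty=\|g\|_\infty=1$, and extend both functions by applying $\tau_1$ to each variable. Given $h>0$, replace the $i$th variable of $f$ by the average of $u_i=1+\lfloor\Lip_if/h\rfloor$ new variables, all evaluated at $X_{s_i}$. The new function has Lipschitz constant at most $h$, and $h\sum_iu_i\le\sum_i\Lip_if+uh$. Do the same for $g$, use $\psi(u,v,a,b)\le(1+ua)(1+vb)$, and let $h\to0$.
\end{proof}

Let $\mathcal H$ be the set of $1$-Lipschitz functions $h$ with $\E h(X_0)=0$.

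\begin{lem}\label{cov}
We have $\sum_k|\gamma(k)|<\infty$. There is a summable sequence $(c(k))_{k\ge0}$ such that, for all $k,\ell\ge0$ and $h_1,\dots,h_4\in\mathcal H$,
\[
\big|\Cov\big(h_1(X_0)h_2(X_\ell),\,h_3(X_k)h_4(X_{k+\ell})\big)\big|\le c(k).
\]
\end{lem}

\begin{proof}
For $h\in\mathcal H$ we have $|h(X_0)|\le\xi:=|X_0|+\E|X_0|$. Let $P$ and $P'$ be products of variables $h_i(X_{t_i})$, with at most four factors in all. Suppose that the times in $P'$ exceed those in $P$ by at least $r\ge1$.

Apply $\tau_T$ to each factor, where $T\ge1$. Since $\psi(u,v,1/T,1/T)\lesssim T^{-j}$ for $u+v\le4$, the truncated products have covariance $O(T^{4-j}\epsilon(r))$. Truncation changes a product of at most four numbers $a_i$ by at most $\sum_ia_i^4\1_{|a_i|>T}$. Use this for $PP'$, and for the product of $P$ with an independent copy of $P'$. We obtain
\begin{equation}\label{gap}
|\Cov(P,P')|\lesssim c_0(r):=\inf_{T\ge1}\big\{T^{4-j}\epsilon(r)+\E\xi^4\1_{\xi>T}\big\}.
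\end{equation}
The sequence $c_0$ is nonincreasing. The choice $T=r^{1/(m-4)}$ shows that it is summable, by \eqref{S} and the bound $\sum_{r\ge1}\E\xi^4\1_{\xi^{m-4}>r}\le\E\xi^m$. In particular $\gamma$ is summable.

Now let $k\ge1$ and $r=\lceil k/2\rceil$. If $k\ge2\ell$, the two pairs in the statement are at distance at least $r$, and \eqref{gap} applies. If $k<2\ell$, the time $k+\ell$ exceeds the other three by at least $\min(k,\ell)\ge r$. As $h_4(X_{k+\ell})$ is centred, the product of the four factors has mean $O(c_0(r))$. The mean of each pair is $O(c_0(\ell))=O(c_0(r))$. So we may take for $c(k)$ a multiple of $c_0(\lceil k/2\rceil)$, and for $c(0)$ a multiple of $\E\xi^4$.
\end{proof}

For a finite set $J\subset\Z$ and arbitrary weights $w_t\in[-1,1]$, put
\[
Z_t=w_t\big(X_tX_{t+\ell}-\gamma(\ell)\big),\qquad S_J=\sum_{t\in J}Z_t .
\]
Lemma \ref{cov} gives
\begin{equation}\label{var}
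\E S_J^2\lesssim\sum_{t\in J}w_t^2\le|J| .
\end{equation}
If $J_1<\dots<J_K$ have at most $p$ points each, it also gives, for each $i$,
\begin{equation}\label{cross}
\sum_{i'>i}|\Cov(S_{J_i},S_{J_{i'}})|\le\sum_{r\ge1}\min(r,p)\,c(r)=o(p)\qquad(p\to\infty).
\end{equation}

For $M\ge1$ let $X_t^M=\tau_M(X_t)-\E\tau_M(X_0)$, and let $S_J^M$ be the centred sum built from $X^M$. Put $\rho_M=\sup_\ell\E(X_0X_\ell-X_0^MX_\ell^M)^2$. By H\"older's inequality, $\rho_M\to0$. The series $X_tX_{t+\ell}-X^M_tX^M_{t+\ell}$ has autocovariances bounded by $\min(4c(|k|),\rho_M)$. Dominated convergence therefore yields numbers $\delta_M\to0$, independent of the lag, such that
\begin{equation}\label{trunc}
\E(S_J-S_J^M)^2\le\delta_M\sum_{t\in J}w_t^2 .
\end{equation}

The series $X^M/(2M)$ is bounded by $1$ and satisfies Definition \ref{def} with the same $\epsilon$. Accordingly, in the next two subsections \emph{we assume that $|X_0|\le1$}. Put $e(r)=(1+r)^{-\beta}$. If $f$ and $g$ are real or complex functions of finitely many $X_t$, and the times in $g$ exceed those in $f$ by at least $r\ge0$, Proposition \ref{star} gives
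\begin{equation}\label{W}
|\Cov(f,g)|\lesssim\|f\|_*\|g\|_*\,e(r).
\end{equation}

\subsection{Bounded series: small lags}

In this subsection only, we allow a fixed number $d$ of lags, and $Z_t=\sum_{a\le d}w_{t,a}(X_tX_{t+\ell_a}-\gamma(\ell_a))$ with $|w_{t,a}|\le1$. Then $|Z_t|\le2d$, and $\E S_J^2\lesssim|J|$ by \eqref{var}.

\begin{lem}\label{small}
Let $n\to\infty$, $|J|\le n$ and $\max_a\ell_a\le n^{1/3}$. Then
\begin{equation}\label{G}
\E\exp(\rmi uS_J/\sqrt n)-\exp\big(-u^2\,\E S_J^2/(2n)\big)\to0\qquad\text{for every }u\in\R .
\end{equation}
\end{lem}

\begin{proof}
After adding points of weight zero, we may assume that $|J|=n$.

\emph{Step 1: a tail bound.} Let $I$ consist of $p$ consecutive points of $J$. Let $x\ge n^{2/5}$ and $h(y)=(|y|-x)_+^2$. We claim that, for large $n$,
\begin{equation}\label{tail}
\E h(S_I)\lesssim p\,\big(\sqrt p/x+x^{1-\beta}\big).
\end{equation}
Number the terms of $S_I$ from $0$ to $p-1$ in time order, and extend this sequence by zeros. For $r$ a power of two, let $A_i$ be the sum of the terms numbered in $[ir,(i+1)r)$, and put
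\[
H_r=\sum_{i\in\Z}\big(h(A_i+A_{i+1})-h(A_i)\big).
\]
Then $H_r=0$ if $4dr\le x$, and $H_r=h(S_I)$ if $r\ge p$. Hence $h(S_I)$ is the sum of $H_{2r}-H_r$ over the powers of two with $x/(8d)<r<p$. Define
\[
\Delta(a,g,b)=h(a+g+b)-h(a+g)-h(g+b)+h(g).
\]
Expanding both sides shows that
\[
H_{2r}-H_r=\sum_{i\text{ even}}\Delta(A_i,A_{i+1}+A_{i+2},A_{i+3})+\sum_{i}\Delta(A_i,A_{i+1},A_{i+2}).
\]
A term vanishes unless both of its outer blocks meet $[0,p)$, so only $O(p/r)$ terms remain.

Consider one of them, $\Delta(a,g,b)$. Write $g=g_1+g_2$ by cutting the middle block in half, and set $\xi_1=|a|+|g_1|$ and $\xi_2=|g_2|+|b|$. We have $\Delta=\int_0^a\int_0^bh''(g+y+z)\,dy\,dz$ and $h''(y)=2\cdot\1_{|y|>x}$. Therefore
\[
|\Delta|\le2|a||b|\1_{\xi_1+\xi_2>x}\le4(\xi_1-x/4)_+|b|+4(\xi_2-x/4)_+|a| .
\]
In each product, both factors have $\|\cdot\|_*\lesssim r$, and their times are separated by at least $r/2-n^{1/3}\ge r/4$. Moreover $\E(\xi_i-x/4)_+\le\E\xi_i^2/x\lesssim r/x$ and $\E|a|+\E|b|\lesssim\sqrt r$. So \eqref{W} gives $\E|\Delta|\lesssim r^{3/2}/x+r^{2-\beta}$. Multiplying by $p/r$ and summing over $r$ proves \eqref{tail}.

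\emph{Step 2: blocks.} Fix $K\ge2$, and put $q=\lfloor n/K^2\rfloor$ and $p=\lfloor n/K\rfloor-q$. Choose $K$ runs $I_i$ of $p$ consecutive points of $J$, separated by $q$ points, and let $U_i=S_{I_i}/\sqrt n$. Then $\E U_i^2\lesssim1/K$ and, for large $n$, $\|S_J/\sqrt n-\sum U_i\|_2\lesssim K^{-1/2}$.

The $U_i$ and the functions $\exp(\rmi u(U_1+\dots+U_i))$ and $\exp(\rmi uU_i)$ have $\|\cdot\|_*\lesssim\sqrt n$. Since $n\,e(q/2)\to0$, \eqref{W} shows that the $U_i$ are asymptotically uncorrelated and that $\E\prod\rme^{\rmi uU_i}-\prod\E\rme^{\rmi uU_i}\to0$.

Now use $U^2\min(1,|U|)\le2yU^2+4(|U|-y)_+^2$ with $y=K^{-1/4}$, and \eqref{tail} with $x=y\sqrt n$. This gives
\[
\sum_i\E U_i^2\min(1,|U_i|)\lesssim K^{-1/4}+o(1).
\]
By Taylor's formula, $\sum_i|\E\rme^{\rmi uU_i}-\rme^{-u^2\E U_i^2/2}|$ obeys the same bound. So the left side of \eqref{G} is $O(K^{-1/4})+o(1)$, and $K$ is arbitrary.
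\end{proof}

\subsection{Bounded series: all lags}

We return to a single lag. Fix an arbitrary sequence of lags $\ell$. All other quantities are indexed by the same sequence. For integer sequences $n\to\infty$ and $p\to\infty$, consider two properties.
\begin{itemize}
\item[$G(n)$:] Relation \eqref{G} holds for every choice of sets $J$ with $|J|\le n$ and of weights in $[-1,1]$.
\item[$Q(p)$:] The variables $S_J^2/p$, over all $|J|\le p$ and all weights, are uniformly integrable. Moreover, for all weights, whenever $K\to\infty$ and $J_1<\dots<J_K$ have at most $p$ points each,
\[
\E\Big|\sum_{i=1}^K\big(S_{J_i}^2-\E S_{J_i}^2\big)\Big|=o(Kp).
\]
\end{itemize}

\begin{lem}\label{start}
If $p^2\le\ell$ eventually, then $Q(p)$ holds.
\end{lem}

\begin{proof}
It suffices to prove that, uniformly over $|J|\le2p$,
\begin{equation}\label{cum}
\sum_{t_1,\dots,t_4\in J}\big|\cum(X_{t_1}X_{t_1+\ell},\dots,X_{t_4}X_{t_4+\ell})\big|=o(p^2).
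\end{equation}
Indeed, centred variables satisfy $\Cov(V^2,V'^2)=\cum(V,V,V',V')+2\Cov(V,V')^2$. So \eqref{var}, \eqref{cross} and \eqref{cum} give $\E S_{J_i}^4\lesssim p^2$ and $\Cov(S_{J_i}^2,S_{J_{i'}}^2)=o(p^2)$, uniformly in $i\ne i'$. These bounds imply $Q(p)$.

A joint cumulant of at most eight variables $X_t$, whose times have diameter $r\ge1$, is $O(e(r))$. To see this, note that the times contain a gap of length at least $r/7$. By \eqref{W}, every moment factorizes across this gap up to $O(e(r))$, and exact factorization would make the cumulant vanish.

Arrange the eight variables in \eqref{cum} in four rows $(X_{t_a},X_{t_a+\ell})$. By the product formula \cite[Theorem 2.3.2]{Bri}, the cumulant of the four products is a sum over the partitions of the eight entries that connect all rows. Each partition contributes the product of the cumulants of its blocks.

Partitions with a singleton contribute zero. Those with a block containing a whole row contribute $O(p^4e(\ell))=o(p^2)$ to \eqref{cum}. In the others, every row meets exactly two blocks. Up to renumbering, the sets of rows met by the blocks are then
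\[
\{12,23,34,41\},\qquad\{12,34,1234\},\qquad\{124,123,34\}\qquad\text{or}\qquad\{1234,1234\}.
\]
Let $e_{ab}=\max_{\sigma\in\{-1,0,1\}}e(|t_a-t_b+\sigma\ell|)\le1$. A block meeting rows $a$ and $b$ has cumulant $O(e_{ab})$. Hence the first three types contribute $O(e_{12}e_{23}e_{34})$, and the last contributes $O(\min(e_{12},e_{23},e_{34})^2)$. All four are $O((e_{12}e_{23}e_{34})^{2/3})$. For fixed $t_a$, since $\beta>1$,
\[
\sum_{t_b\in J}e_{ab}^{2/3}\le6\sum_{r=0}^{2p}e(r)^{2/3}=o(p^{1/3}).
\]
Summing over $t_4$, $t_3$, $t_2$ and $t_1$ in turn gives \eqref{cum}.
\end{proof}

\begin{lem}\label{GQ}
$G(2p)$ implies $Q(p)$.
\end{lem}

\begin{proof}
Take any sets $J<J'$ with at most $p$ points each, and any weights. Put $V=S_J/\sqrt p$ and $V'=S_{J'}/\sqrt p$. Every linear combination of $V$ and $V'$ is a fixed multiple of a sum covered by $G(2p)$, and $\Cov(V,V')\to0$ by \eqref{cross}. So every subsequence has a further subsequence along which $(V,V')$ converges in law, together with its second moments, to a pair of independent normal variables, possibly degenerate.

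Convergence in law with convergence of second moments implies uniform integrability of the squares. As the sets and weights were arbitrary, the first part of $Q(p)$ follows. For the same reason, $\Cov(V^2\wedge M,V'^2\wedge M)\to0$ for fixed $M$, uniformly in the sets and weights. Thus the variance of $K^{-1}\sum_i\big((S_{J_i}^2/p)\wedge M\big)$ tends to zero. Uniform integrability allows us to let $M\to\infty$.
\end{proof}

As in McLeish's martingale theorem \cite{McL}, the next step uses the sum of squares in place of conditional variances.

\begin{lem}\label{QG}
Let $\delta=(\beta-1)/4$. If $n/p\to\infty$ and $n\le p^{1+\delta}$, then $Q(p)$ implies $G(n)$.
\end{lem}

\begin{proof}
Put $K=\lceil n/p\rceil$ and $q=\lceil\sqrt p\rceil$. Add points of weight zero so that $|J|=K(p+q)$. Cut $J$ into alternating runs of $p$ and $q$ consecutive points, and call the long runs $J_1<\dots<J_K$. By \eqref{var}, the sum over the short runs has variance $o(n)$. Set
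\[
U_i=S_{J_i}/\sqrt n,\qquad R_i=U_1+\dots+U_i,\qquad V_i=U_1^2+\dots+U_i^2,\qquad v=\E V_K .
\]
By \eqref{var} and \eqref{cross}, $v$ is bounded and $v=\E S_J^2/n+o(1)$. Property $Q(p)$ gives
\begin{equation}\label{lln}
\E|V_K-v|\to0,\qquad\sum_i\E U_i^2\min(1,|U_i|)\to0 .
\end{equation}

Fix $u$, and let $b=1+\sup v$. Choose a smooth compactly supported $\chi$ with $\chi(y)=\rme^{u^2y/2}$ on $[0,b]$. Put $F_i=\rme^{\rmi uR_i}\chi(V_i)$, so that $F_0=1$. Taylor's formula gives
\[
F_i-F_{i-1}=\rmi uF_{i-1}U_i+\rme^{\rmi uR_{i-1}}\Big(\chi'-\frac{u^2}2\chi\Big)(V_{i-1})\,U_i^2+O\big(U_i^2\min(1,|U_i|)\big).
\]
The middle terms add up to $O(V_K\1_{V_K>b})$. By \eqref{lln}, their sum and the sum of the remainders both tend to zero in $L^1$.

It remains to bound $\E F_{i-1}U_i$, which vanishes for $i=1$. Let $i\ge2$. The derivatives of $F_{i-1}$ with respect to $U_1,\dots,U_{i-1}$ are bounded, because $\chi$ has compact support. Hence $\|F_{i-1}\|_*\lesssim\sqrt n$ as a function of $X$. It involves only times up to $t^*+\ell$, where $t^*=\max J_{i-1}$. Let $t\in J_i$ and $r=t-t^*>q$. We claim that
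\begin{equation}\label{drift}
|\E F_{i-1}Z_t|\lesssim\sqrt n\,e(r).
\end{equation}
If $r\ge2\ell$, apply \eqref{W} to $F_{i-1}$ and $Z_t$, whose times are at distance at least $r/2$. If $r<2\ell$, apply it to $F_{i-1}X_t$ and the centred variable $X_{t+\ell}$, whose times are at distance at least $\min(r,\ell)\ge r/2$. In this case also $|\gamma(\ell)|\lesssim e(r)$. This proves \eqref{drift}.

Summing over $t$ and $i$ gives
\[
\sum_i|\E F_{i-1}U_i|\lesssim Kq^{1-\beta}\lesssim p^{\delta-(\beta-1)/2}\to0 .
\]
Thus $\E F_K\to1$. Since $\E|\chi(V_K)-\rme^{u^2v/2}|\to0$, we conclude that $\E\rme^{\rmi uR_K}-\rme^{-u^2v/2}\to0$, which gives \eqref{G}.
\end{proof}

\begin{prop}\label{all}
For every sequence of lags, $G(n)$ and $Q(p)$ hold for all sequences $n\to\infty$ and $p\to\infty$.
\end{prop}

\begin{proof}
By Lemma \ref{GQ} it is enough to prove $G(n)$. Lemma \ref{small} covers the subsequence on which $\ell\le n^{1/3}$, so assume that $\ell>n^{1/3}$. Define
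\[
n_0=n,\qquad p_i=\lceil n_i^{1/(1+\delta)}\rceil,\qquad n_{i+1}=2p_i .
\]
For fixed $i$, the number $p_i$ is of order $n^{(1+\delta)^{-i-1}}$. So there is an $i$, depending only on $\beta$, such that $p_i^2\le\ell$ eventually. Lemma \ref{start} gives $Q(p_i)$. Lemmas \ref{QG} and \ref{GQ} then give the finite chain
\[
Q(p_i)\Rightarrow G(n_i)\Rightarrow Q(p_{i-1})\Rightarrow\dots\Rightarrow Q(p_0)\Rightarrow G(n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main} and of its corollaries}

The series $X$ may again be unbounded. Let $S$ be the sum $S_J$ for $J=\{1,\dots,N-\ell\}$ and the weights of the design, and put $T=S/\sqrt D$. Then $s^2=\E T^2\lesssim1$ by \eqref{var}.

Let $\Gamma_N=\sum_{|k|<N}|\gamma(k)|$. A sum of $Y_t$ over any subset of $\{1,\dots,N\}$ has second moment at most $N\Gamma_N$. Expanding the products in $\tilde\gamma(\ell)$ therefore gives
\begin{equation}\label{centre}
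D\big(\tilde\gamma(\ell)-\gamma(\ell)\big)=S+R,\qquad\E|R|\le3\Gamma_N .
\end{equation}
As $\Gamma_N$ is bounded, $R/\sqrt D\to0$ in $L^1$.

\medskip\noindent\emph{Proof of (i).} Fix $M\ge1$. Let $T'$ be obtained from $T$ by replacing $X$ with $X^M$ and deleting the terms with $w_t<1/M$, while keeping the normalization $\sqrt D$. The deleted weights satisfy $\sum w_t^2\le D/M$. By \eqref{var} and \eqref{trunc},
\begin{equation}\label{approx}
\E(T-T')^2\lesssim\delta_M+1/M .
\end{equation}
At most $n=\lceil MD\rceil$ terms remain, and $n/D\to M$. Property $G(n)$ for $X^M/(2M)$ gives $\E\rme^{\rmi uT'}-\rme^{-u^2\E T'^2/2}\to0$. Letting $M\to\infty$ in \eqref{approx}, we get $\E\rme^{\rmi uT}-\rme^{-u^2s^2/2}\to0$.

Along any subsequence on which $s$ converges, $T$ thus has the corresponding normal limit. As $T$ is bounded in $L^2$, the convergence holds in $d_W$. With \eqref{centre}, this proves (i).

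\medskip\noindent\emph{Proof of (ii).} Let $K=\lceil\sqrt D\rceil$ and $\mathbf v=(S_{B_i}/\sqrt D)_{i\le K}$. Let $\mathbf v'$ be obtained from $\mathbf v$ by the same truncation and deletion. In Euclidean norm, $\E|\mathbf v|^2\lesssim1$ and $\E|\mathbf v-\mathbf v'|^2\lesssim\delta_M+1/M$.

Each batch has total weight at most $\sqrt D+1$, so it keeps at most $p=\lceil M(\sqrt D+1)\rceil$ points. For fixed $M$ we have $Kp=O(D)$. Hence $Q(p)$ and \eqref{cross} give $\E\big||\mathbf v'|^2-\E T'^2\big|\to0$. Letting $M\to\infty$ yields $\E\big||\mathbf v|^2-s^2\big|\to0$. Finally,
\[
\big|\hat s-|\mathbf v|\big|\le|\tilde\gamma(\ell)-\gamma(\ell)|\,(\sqrt D+1)^{1/2},
\]
which tends to zero in probability by (i). \qed

\begin{proof}[Proof of Corollary \ref{erg}]
By the ergodic theorem, almost surely, the averages of $C_tC_{t+\ell_a}$ and of $C_tC_{t+\ell_a}C_{t+k}C_{t+k+\ell_b}$ converge to their expectations for all $a,b,k$. Condition on such a path, and let $S^{(a)}$ be the sum $S$ at lag $\ell_a$.

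By \eqref{gap} and dominated convergence, the covariance matrix of $(S^{(a)}/\sqrt N)_a$ tends to $\Sigma$. Every linear combination of its coordinates is asymptotically normal, by \eqref{trunc} and Lemma \ref{small} with $n=N$. The Cram\'er--Wold device and \eqref{centre} give the conditional statement. Integration gives the unconditional one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{large}]
For fixed $k$, \eqref{gap} shows that $\Cov(X_0X_\ell,X_kX_{k+\ell})\to\gamma(k)^2$ as $\ell\to\infty$. These covariances are dominated by $c(|k|)$, and $\sum_tw_tw_{t+k}\le D$. Dominated convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}\label{sec:sharp}

We superpose independent rectangular pulses with random signs, a familiar way of producing long memory.

\medskip\noindent\emph{Construction.} For $k\ge1$ let
\[
L_k=2^k,\qquad b_k=\min\big\{1,\;L_k^\beta\big(\epsilon(L_k)-\epsilon(L_{k+1})\big)\big\},\qquad\Lambda_k=1+b_1+\dots+b_k .
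\]
Then $\sum b_k=\infty$. Otherwise $\sum L_k^\beta(\epsilon(L_k)-\epsilon(L_{k+1}))$ would converge. Since $\epsilon\to0$, so would $\sum L_k^\beta\epsilon(L_k)$, and \eqref{S} would hold. With a constant $0<a\le1/8$, put
\[
T_k=L_k^{1/(m-4)}\Lambda_k^{-1/(4-j)},\qquad p_k=\frac{a\,b_k}{\Lambda_kL_kT_k^4}.
\]
Since $\Lambda_k\le k+1$, we have $T_k\to\infty$. So $\sum p_k<\infty$, and we choose $a$ so small that $p_k\le1$ for all $k$. By the Abel--Dini theorem, $\sum b_k\Lambda_k^{-\rho}$ converges exactly when $\rho>1$. Therefore
\begin{equation}\label{par}
\sum_kp_kT_k^m=a\sum_kb_k\Lambda_k^{-1-\frac{m-4}{4-j}}<\infty,\qquad\sum_kp_kT_k^4L_k=a\sum_k\frac{b_k}{\Lambda_k}=\infty .
\end{equation}
Set $\pi_i(r)=\sum_{k:L_k>r}p_kT_k^i$. From $p_kT_k^j=a\,b_kL_k^{-\beta}$ and $p_kT_k^2\lesssim1/L_k$ we get
\begin{equation}\label{pi}
\pi_j(r)\le\epsilon(r)/8\quad(r\ge1),\qquad\pi_2(r)\lesssim1/(1+r)\quad(r\ge0).
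\end{equation}

A pulse is a pair $\omega=(k,z)$ with $z\in\Z$. Its support is $I_\omega=[z,z+L_k)$. Let the $\zeta_\omega$ be independent, equal to $T_k$ and to $-T_k$ with probability $p_k/(2L_k)$ each, and zero otherwise. Define
\[
X_t=\sum_\omega\zeta_\omega\1_{t\in I_\omega}.
\]
Almost surely the sum has finitely many nonzero terms. The series is stationary and symmetric. Rosenthal's inequality gives $\E|X_0|^m\lesssim\sum p_kT_k^m+\pi_2(0)^{m/2}<\infty$. Also $0\le\gamma(r)\le\pi_2(r)$ for $r\ge0$.

\medskip\noindent\emph{Dependence.} Let $f$ involve $u$ times that are at most $0$, and $g$ involve $v$ times that are at least $r\ge1$, with $|f|,|g|\le1$. Call a pulse shared if its support contains $0$ and $r$. There are at most $L_k$ shared pulses of type $k$, and none unless $L_k>r$. Let $\mathcal G$ be the $\sigma$-field generated by their amplitudes. Given $\mathcal G$, the variables $f$ and $g$ are independent.

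Let $f_0$ and $g_0$ be their values when the shared pulses are removed. These are independent of $\mathcal G$, so
\[
\Cov(f,g)=\Cov(F,F'),\qquad F=\E(f-f_0\mid\mathcal G),\quad F'=\E(g-g_0\mid\mathcal G).
\]
We have $|F|,|F'|\le2$. Some shared pulse is nonzero with probability at most $\pi_0(r)$. The contribution of the shared pulses to any $X_t$ has $L^1$ norm at most $\pi_1(r)$ and second moment at most $\pi_2(r)$. Since $|\Cov(F,F')|\le\min(4\E|F'|,\|F\|_2\|F'\|_2)$, we obtain
\[
|\Cov(f,g)|\le\min\big\{8\pi_0(r),\;4v\Lip g\;\pi_1(r),\;uv\Lip f\Lip g\;\pi_2(r)\big\}.
\]
The first bound needs only measurability. By \eqref{pi}, $X$ has the required dependence in each of the five cases.

\medskip\noindent\emph{Divergence.} Fix $\ell$, and assume that $D\ge\nu N$ for some $\nu>0$. Put $A_{\omega\omega'}=\sum_tw_t\1_{t\in I_\omega}\1_{t+\ell\in I_{\omega'}}$. Then
\[
\sum_tw_tX_tX_{t+\ell}=W+W',\qquad W=\sum_\omega A_{\omega\omega}\zeta_\omega^2,\qquad W'=\sum_{\omega\ne\omega'}A_{\omega\omega'}\zeta_\omega\zeta_{\omega'} .
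\]
By orthogonality and \eqref{pi},
\[
\E W'^2\le2\sum_{\omega,\omega'}A_{\omega\omega'}^2\,\E\zeta_\omega^2\,\E\zeta_{\omega'}^2=2\sum_{t,t'}w_tw_{t'}\gamma(t-t')^2\lesssim N .
\]
Relation \eqref{centre} does not use \eqref{S}, and here it gives $\E|R|=O(\log N)$. So it suffices to prove that
\begin{equation}\label{conc}
\sup_y\P\big(|W/\sqrt N-y|\le x\big)\to0\qquad\text{for every }x>0 .
\end{equation}
The terms of $W$ are independent and $p_k/L_k\le1/2$. Hence
\[
\big|\E\rme^{\rmi uW/\sqrt N}\big|^2\le\exp\Big(-\sum_{\omega=(k,z)}\frac{p_k}{L_k}\Big(1-\cos\frac{uT_k^2A_{\omega\omega}}{\sqrt N}\Big)\Big).
\]
Fix $k$ with $L_k\ge2\ell$. As $z$ varies, the numbers $A_{\omega\omega}$ lie in $[0,L_k]$ and add up to $(L_k-\ell)D$. At most $N+L_k$ of them are nonzero. By the Cauchy--Schwarz inequality, $\liminf N^{-1}\sum_zA_{\omega\omega}^2\ge\nu^2L_k^2/4$.

So the pulses of type $k$ contribute at least $u^2\nu^2p_kT_k^4L_k/8-o(1)$ to the sum in the exponent. By \eqref{par}, the characteristic function tends to zero for every $u\ne0$. Esseen's inequality, $\sup_y\P(|V-y|\le x)\lesssim x\int_{-1/x}^{1/x}|\E\rme^{\rmi uV}|\,du$, now gives \eqref{conc}. \qed

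\section{Examples}

\subsection{Two-sided Bernoulli shifts}

Let $X_t=F(\varepsilon_{t-i};i\in\Z)$ be centred, with i.i.d.\ inputs and a moment of order $m$. Suppose that
\[
\E\big|X_0-F(\varepsilon_{-i}\1_{|i|\le r};i\in\Z)\big|=O(r^{-a}).
\]
Then $X$ is $\eta$-dependent with $\eta(r)=O(r^{-a})$ \cite{DL}, and Theorem \ref{main} applies when $a>(m-1)/(m-4)$. For $m=10$ this gives all lags and all patterns when $a>3/2$. At a fixed lag, the condition of \cite{BDL} is $a>19/6$ for complete data, and the $\lambda$-condition of \cite{BDM} is $a>165/32$.

\subsection{A vanishing sampling rate}

Let $X$ be as in Theorem \ref{main}, and observe each value independently with probability $\pi_N\to0$. Let $\ell=\ell_N\ge1$ satisfy $(N-\ell)\pi_N^2\to\infty$. Since $\Var D\le3\E D$, we have $D\sim(N-\ell)\pi_N^2$ in probability. For $k\ne0$, $\E\sum_tw_tw_{t+k}\le(N-\ell)\pi_N^3$. So Theorem \ref{main} applies conditionally on the pattern, and Lemma \ref{cov} gives $s^2-\Var(X_0X_\ell)\to0$ in probability.

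\subsection{Two distant observation periods}

With the same $X$, suppose that only the first $n$ and the last $n$ of $N\ge2n$ values are recorded, and take $\ell=N-n$. Then $D=n$. By Theorem \ref{main} and Corollary \ref{large}, $\sqrt n(\tilde\gamma(\ell)-\gamma(\ell))$ converges in law to $\mathcal N(0,\sum_k\gamma(k)^2)$ as $n\to\infty$, whatever the length of the interruption.

\end{document}
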